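# A necessary and sufficient condition for weak convergence of an inertial Ishikawa method for families of nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the parameter sequences for which the inertial Ishikawa method of Padcharoen and Kitkuan converges weakly for every family of nonexpansive mappings of an infinite-dimensional Hilbert space that has a common fixed point and satisfies the NST\*-condition. The inertial parameters are arbitrary nonnegative numbers. The four averaging weights are bounded away from 0, and three of them are bounded away from 1. No monotonicity is assumed. The criterion is that the accumulated momentum is bounded and that an explicit $2\times2$ matrix inequality can be solved up to a square-summable error. It is sufficient in every Hilbert space. For parameters of bounded variation, its second part reduces to the convergence of one explicit series. We apply the result to convex minimization and compute some exact thresholds.

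*Key words and phrases.* Nonexpansive mapping, inertial method, Ishikawa iteration, NST\*-condition, weak convergence, convex minimization.

## 1. Introduction

A standard way to restore a blurred and noisy image is to minimize a least squares term plus an $\ell_1$ penalty [17]. This is an instance of the problem
$$\text{minimize } f(x)+g(x)\quad\text{over } x\in\mathcal H, \tag{1.1}$$
where $\mathcal H$ is a real Hilbert space, $f$ is convex with an $L$-Lipschitz gradient, and $g$ is proper, convex and lower semicontinuous. For $0<r<2/L$, the solutions of (1.1) are the fixed points of the nonexpansive mapping $\operatorname{prox}_{rg}(I-r\nabla f)$. When $r$ varies with the iteration, one is led to common fixed points of a sequence $\{T_n\}$ of nonexpansive mappings.

Following Alvarez and Attouch [1] and Maingé [9], many authors have studied the inertial iteration
$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=(1-\lambda_n)w_n+\lambda_nT_nw_n. \tag{1.2}$$
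Attouch and Cabot [2] gave sufficient conditions for the proximal case that allow non-monotone parameters. Maulén, Fierro and Peypouquet [10] treated quasi-nonexpansive families with nondecreasing $\theta_n$. For constant parameters, their condition is $\lambda(1-\theta+2\theta^2)<(1-\theta)^2$. Cortild and Peypouquet [6] allowed two extrapolations and perturbations. They assume a monotone effective inertia and a uniformly strict inequality, whose tightness they examine numerically.

Padcharoen and Kitkuan [13] proposed the two-stage method
$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=(1-\tau_n)x_n+\tau_n\big((1-\gamma_n)w_n+\gamma_nT_nw_n\big),\\ x_{n+1}=(1-\delta_n)x_n+\delta_n\big((1-\lambda_n)z_n+\lambda_nT_nz_n\big).\end{cases}\tag{1.3}$$
Their main theorem [13, Theorem 3.1] gives weak convergence for nonexpansive NST\*-families with a common fixed point, under three assumptions:

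- $\{\theta_n\}$ is nondecreasing in $[0,1]$;
- $\{\tau_n\}$ and $\{\delta_n\}$ are nondecreasing in a compact subset of $(0,1/2)$;
- $\{\gamma_n\}$ and $\{\lambda_n\}$ lie in a compact subset of $(0,1)$.

All these results are sufficient conditions. Upadhyaya, Banert, Taylor and Giselsson [15] gave a necessary and sufficient test for fixed-parameter methods. It decides whether a Lyapunov inequality of a prescribed form exists, which is a different question from whether the method converges.

In this paper we characterize convergence of (1.3) itself, for time-varying parameters. We assume throughout that, for some $\rho\in(0,1/2]$ and all $n\ge1$,
$$\theta_n\ge0,\qquad \rho\le\tau_n,\gamma_n,\lambda_n\le1-\rho,\qquad \rho\le\delta_n\le1. \tag{1.4}$$
Theorem 3.1 gives a condition that is necessary and sufficient for weak convergence for all nonexpansive NST\*-families with a common fixed point. Necessity is proved in infinite dimension. It concerns this whole class of families, and is not claimed for a single mapping or for problem (1.1). Theorem 3.2 makes the condition explicit for parameters of bounded variation. It shows that the boundary of the constant-parameter region is admissible, and that the parameters may even stay outside that region by a square-summable amount. Corollary 3.1 shows that, under (1.4), the bounds $\theta_n\le1$ and $\delta_n\le1/2$ alone suffice, and that this $1/2$ is optimal.

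Several tools come from earlier work. The energy goes back to [1], and the weights $t_n$ to [2]. The use of interpolation and duality is taken from performance estimation [7, 14, 15], and the value function in the necessity proof is a storage function in the sense of Willems [16]. The main new step is estimate (3.8), which uses both evaluations of $T_n$ to absorb square-summable errors. The necessity proof shows that no larger errors can be allowed.

## 2. Preliminaries

A mapping $T:\mathcal H\to\mathcal H$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. Put $\Omega=\bigcap_n Fix(T_n)$. The family $\{T_n\}$ satisfies the *NST\*-condition* [11] if every bounded sequence $\{y_n\}$ with $\|y_n-T_ny_n\|\to0$ and $\|y_{n+1}-y_n\|\to0$ has all its weak cluster points in $\Omega$. We call $\{T_n\}$ *admissible* if each $T_n$ is nonexpansive, $\Omega\ne\emptyset$, and the NST\*-condition holds.

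We write $[a]_\pm=\max\{\pm a,0\}$. For a symmetric $2\times2$ matrix $M$, let $\operatorname{eig}_{\min}M$ be its smallest eigenvalue, and put
$$M[d,d']=M_{11}\|d\|^2+2M_{12}\langle d,d'\rangle+M_{22}\|d'\|^2 .$$
Then $M[d,d']\ge(\operatorname{eig}_{\min}M)(\|d\|^2+\|d'\|^2)$.

**Lemma 2.1.** [3] *For $x,y\in\mathcal H$ and $a\in\mathbb R$,*
$$\|(1-a)x+ay\|^2=(1-a)\|x\|^2+a\|y\|^2-a(1-a)\|x-y\|^2.$$

**Lemma 2.2.** [12] *Let $\emptyset\neq\Omega\subset\mathcal H$. If $\lim\|x_n-p\|$ exists for each $p\in\Omega$ and every weak cluster point of $\{x_n\}$ lies in $\Omega$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

**Lemma 2.3** (Kirszbraun–Valentine [8]). *A nonexpansive mapping from a subset of $\mathcal H$ into $\mathcal H$ has a nonexpansive extension to $\mathcal H$.*

The momentum of (1.3) and its accumulated value are
$$m_n=\delta_n\tau_n\theta_n,\qquad t_n=1+m_n+m_nm_{n+1}+m_nm_{n+1}m_{n+2}+\cdots .$$
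Put $\mu_n=\delta_nt_{n+1}$. If $\sup t_n<\infty$, then $t_n=1+m_nt_{n+1}$, and $\{\theta_n\}$ is bounded by (1.4).

**Lemma 2.4.** *Let $\sup t_n<\infty$, $j\in\{1,2\}$ and $\{\varepsilon_n\}\in\ell^2$ with $\varepsilon_n\ge0$. Every bounded real sequence with $|y_n|\le m_n^j|y_{n+1}|+\varepsilon_n$ belongs to $\ell^2$.*

*Proof.* Put $c=1-1/\sup t_n<1$. Then $m_n=(t_n-1)/t_{n+1}\le ct_n/t_{n+1}$. Hence the bounded sequence $a_n=|y_n|/t_n^j$ satisfies $a_n\le ca_{n+1}+\varepsilon_n$. Thus $a_n\le\sum_{i\ge0}c^i\varepsilon_{n+i}$, and the right side is in $\ell^2$. □

**Lemma 2.5.** *Let $0<c<1$, $U_1,\dots,U_J\in\mathbb R$ and $E_n,\varepsilon_n\ge0$. Suppose that*
$$c(|U_{n+1}|+E_n)\le U_{n+1}-U_n+\varepsilon_n\qquad(1\le n<J).$$
*Then $\|U\|_2+\|E\|_2\le c'(|U_1|+|U_J|+\|\varepsilon\|_2)$, where $c'$ depends only on $c$.*

*Proof.* The hypothesis gives $U_n\le(1\pm c)U_{n+1}+\varepsilon_n$ for both signs. Therefore
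$$[U_n]_+\le(1-c)[U_{n+1}]_++\varepsilon_n,\qquad [U_{n+1}]_-\le(1+c)^{-1}[U_n]_-+\varepsilon_n.$$
Minkowski's inequality gives $c\|[U]_+\|_2\le|U_J|+\|\varepsilon\|_2$ and $\frac{c}{1+c}\|[U]_-\|_2\le|U_1|+\|\varepsilon\|_2$. Finally, $cE_n\le|U_n|+|U_{n+1}|+\varepsilon_n$. □

Let $\pi=(\theta,\tau,\gamma,\delta,\lambda)$ be as in (1.4), and let $\sigma\ge0$. Put
$$N=\frac1{\tau\gamma}+\frac1\lambda-1,\qquad \kappa=\frac{1-\gamma}\gamma,\qquad P=1+\sigma N,$$
$$D=(N-1)(P+\sigma),\qquad k=\kappa P-\sigma,\qquad l=\frac P\lambda-1.$$
Note that $N>1$ and $N>\kappa$. The criterion is expressed through three rational functions of $(\pi,\sigma)$:
$$\begin{aligned}A&=\theta^2\Big(\tau\kappa+\sigma(\kappa^2-1)-\frac{k^2}D\Big)-\tau\theta(1+\theta),\\ B&=\frac\theta\delta\Big(\frac{\sigma\kappa}\lambda-\frac{kl}D\Big),\qquad C=\frac1{\delta^2}\Big(\frac1\lambda-\delta+\frac\sigma{\lambda^2}-\frac{l^2}D\Big).\end{aligned}\tag{2.1}$$

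**Lemma 2.6.** *For $d,u,v\in\mathcal H$, put $s=\tau(\theta d-\gamma u)$, $d'=\delta(s-\lambda v)$ and*
$$\begin{aligned}Q&=\tfrac{1-\delta}{\delta^2}\|d'\|^2+\tfrac{1-\tau}\tau\|s\|^2+\tau\gamma(1-\gamma)\|u\|^2+\lambda(1-\lambda)\|v\|^2-\tau\theta(1+\theta)\|d\|^2,\\ G&=\|\theta d-s\|^2-\|\theta d-s-u+v\|^2,\\ R&=P(\theta d-s-u+v)+\sigma(\theta d-s)-\lambda v.\end{aligned}$$
*The linear map $(d,u,v)\mapsto(d,s,d')$ is bijective. Moreover, $R=Ds-k\theta d-ld'/\delta$ and*
$$Q-\sigma G=A\|d\|^2+2B\langle d,d'\rangle+C\|d'\|^2+\|R\|^2/D. \tag{2.2}$$

*Proof.* Put $e=\theta d$ and $y=d'/\delta$. Then $u=(\tau e-s)/(\tau\gamma)$ and $v=(s-y)/\lambda$, so
$$e-s-u+v=Ns-\kappa e-y/\lambda. \tag{2.3}$$
This gives the formula for $R$, and also
$$\begin{aligned}Q&=(N-1)\|s\|^2-2\langle s,\kappa e+(\tfrac1\lambda-1)y\rangle+\tau\kappa\|e\|^2+(\tfrac1\lambda-\delta)\|y\|^2-\tau\theta(1+\theta)\|d\|^2,\\ -G&=(N^2-1)\|s\|^2-2\langle s,(N\kappa-1)e+\tfrac N\lambda y\rangle+\|\kappa e+\tfrac y\lambda\|^2-\|e\|^2.\end{aligned}$$
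The terms of $Q-\sigma G$ that contain $s$ are $D\|s\|^2-2\langle s,ke+ly\rangle$. Completing the square gives (2.2). □

## 3. Main results

Let $\pi_n=(\theta_n,\tau_n,\gamma_n,\delta_n,\lambda_n)$. Given numbers $\sigma_n\ge0$ and $K_n\in\mathbb R$, evaluate (2.1) at $(\pi_n,\sigma_n)$ and put
$$M_n=\begin{pmatrix}\mu_nA_n+K_n&\mu_nB_n\\ \mu_nB_n&\mu_nC_n-K_{n+1}\end{pmatrix}.$$

**Theorem 3.1.** *Let $\mathcal H$ be an infinite-dimensional real Hilbert space, and let $\{\pi_n\}$ satisfy (1.4). The following are equivalent.*

(a) *For every admissible family and all $x_0,x_1\in\mathcal H$, the sequence (1.3) converges weakly to a point of $\Omega$.*

(b) *For every admissible family and all $x_0=x_1\in\mathcal H$, the sequence (1.3) is bounded.*

(c) *$\sup_nt_n<\infty$, and there are bounded sequences $\{\sigma_n\}\subset[0,\infty)$ and $\{K_n\}\subset\mathbb R$ such that*
$$\sum_{n=1}^\infty\big[\operatorname{eig}_{\min}M_n\big]_-^2<\infty .$$

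*In a Hilbert space of any dimension, (c) implies (a), and every sequence in (a) then satisfies*
$$\sum_{n=1}^\infty\big(\|x_{n+1}-x_n\|^4+\|x_n-T_nx_n\|^4\big)<\infty. \tag{3.1}$$

*Proof.* Clearly (a) implies (b). We first derive an identity that is used in both remaining implications. The notation $X\lesssim Y$ means that $X\le cY$, with $c$ independent of $n$ and of the horizon $J$ below. We omit the index $n$ when only one step is involved.

**The energy identity.** Fix $p\in\Omega$ and translate so that $p=0$. Put
$$d_n=x_n-x_{n-1},\quad u_n=w_n-T_nw_n,\quad v_n=z_n-T_nz_n,\quad s_n=z_n-x_n,$$
$$\varphi_n=\|x_n\|^2,\qquad\Delta_n=\varphi_n-\varphi_{n-1}.$$
Then (1.3) reads
$$w_n=x_n+\theta_nd_n,\qquad s_n=\tau_n(\theta_nd_n-\gamma_nu_n),\qquad d_{n+1}=\delta_n(s_n-\lambda_nv_n). \tag{3.2}$$
Let $Q_n$, $G_n$ and $R_n$ be the quantities of Lemma 2.6 for $(d_n,u_n,v_n)$. Put
$$G^1_n=\|w_n\|^2-\|w_n-u_n\|^2,\qquad G^2_n=\|z_n\|^2-\|z_n-v_n\|^2,\qquad G_n^3=G_n .$$
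Since $G_n^3=\|w_n-z_n\|^2-\|T_nw_n-T_nz_n\|^2$, nonexpansiveness makes all three numbers nonnegative. Lemma 2.1 gives
$$\begin{aligned}\|w\|^2&=\varphi_n+\theta\Delta_n+\theta(1+\theta)\|d_n\|^2,\\ \|z\|^2&=(1-\tau)\varphi_n+\tau\|w\|^2-\tau\gamma G^1-\tau\gamma(1-\gamma)\|u\|^2-\tfrac{1-\tau}\tau\|s\|^2,\\ \Delta_{n+1}&=\delta\big(\|z\|^2-\varphi_n-\lambda G^2-\lambda(1-\lambda)\|v\|^2\big)-\tfrac{1-\delta}\delta\|d_{n+1}\|^2.\end{aligned}\tag{3.3}$$
Combining these three lines,
$$\Delta_{n+1}=m_n\Delta_n-\delta_n\big(Q_n+\tau_n\gamma_nG^1_n+\lambda_nG^2_n\big). \tag{3.4}$$
When $\sup t_n<\infty$, define
$$U_n=(t_n-1)\Delta_n+K_n\|d_n\|^2,\qquad V_n=\varphi_n+U_n.$$
Since $t_n-1=m_nt_{n+1}$, we have
$$V_n-V_{n+1}=t_{n+1}(m_n\Delta_n-\Delta_{n+1})+K_n\|d_n\|^2-K_{n+1}\|d_{n+1}\|^2.$$
By (3.4) and (2.2),
$$V_n-V_{n+1}=M_n[d_n,d_{n+1}]+\mu_n\Big(\frac{\|R_n\|^2}{D_n}+\tau_n\gamma_nG^1_n+\lambda_nG^2_n+\sigma_nG^3_n\Big). \tag{3.5}$$
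Identities (3.3)–(3.5) are algebraic. They hold for arbitrary vectors $u_n,v_n$ when the iterates are defined by (3.2).

**(c) implies (a) and (3.1).** Put $\eta_n=[\operatorname{eig}_{\min}M_n]_-$.

*Step 1. Reduction to $K_n\ge0$.* In Lemma 2.6, take the real numbers $d=1$ and $u=v=0$. Then $d'=m_n$, $G=0$ and $Q=-\tau\theta(1+m_n)\le0$. By (2.2),
$$-(1+m_n^2)\eta_n\le M_n[1,m_n]\le K_n-m_n^2K_{n+1}.$$
Thus $[K_n]_-\le m_n^2[K_{n+1}]_-+(1+m_n^2)\eta_n$, and Lemma 2.4 gives $\{[K_n]_-\}\in\ell^2$. Replacing $K_n$ by $[K_n]_+$ therefore preserves (c). From now on, $K_n\ge0$.

Define
$$S_n=V_n-V_{n+1}+\eta_n(\|d_n\|^2+\|d_{n+1}\|^2). \tag{3.6}$$
By (3.5), $S_n\ge0$ and
$$\|R_n\|^2+G^1_n+G^2_n+\sigma_nG^3_n\lesssim S_n. \tag{3.7}$$
Put $h_n=\max\{\|x_{n-1}\|,\|x_n\|,\|x_{n+1}\|\}$ and $\varepsilon_n=h_n\sqrt{S_n}$. By (3.6), $S_n\lesssim h_n^2$, so $S_n\lesssim\varepsilon_n$. Also $\|w_n\|+\|z_n\|\lesssim h_n$.

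*Step 2. The key estimate.* We claim that
$$\|w_n\|^2-\|z_n\|^2\lesssim\varepsilon_n. \tag{3.8}$$
Put $\nu=P+\sigma\ge1$ and $b=P-\sigma-\lambda$. Then $b=1-\lambda+\sigma(N-1)\ge\rho$. Consider the convex combinations
$$\bar w=\frac{P\,Tw+\sigma w}\nu,\qquad \bar z=\frac{(P-\lambda)Tz+(\sigma+\lambda)z}\nu .$$
We have $R=P(Tw-Tz)+\sigma(w-z)-\lambda v=\nu(\bar w-\bar z)$. By Lemma 2.1,
$$\|\bar w\|^2=\|w\|^2-\frac P\nu G^1-\frac{P\sigma}{\nu^2}\|u\|^2,$$
$$\|\bar z\|^2=\|z\|^2-\frac{P-\lambda}\nu G^2-\frac{P\sigma+\lambda b}{\nu^2}\|v\|^2 .$$
Subtracting, and using $\|\bar w\|\le\|w\|$ and $\|\bar z\|\le\|z\|$, we get
$$\|w\|^2-\|z\|^2\le\|R\|(\|w\|+\|z\|)+G^1+\frac{P\sigma}{\nu^2}\big(\|u\|^2-\|v\|^2\big). \tag{3.9}$$
To bound the last term, note that $(w-z)-(Tw-Tz)=u-v$ and
$$\nu\big((w-z)+(Tw-Tz)\big)=2R+b(u-v)+\lambda(u+v).$$
The inner product of these two identities gives
$$\nu G^3=2\langle R,u-v\rangle+b\|u-v\|^2+\lambda(\|u\|^2-\|v\|^2)\ge\lambda(\|u\|^2-\|v\|^2)-\|R\|^2/b.$$
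Hence $\sigma(\|u\|^2-\|v\|^2)\lesssim\sigma G^3+\|R\|^2\lesssim S_n$. Now (3.7) and (3.9) give (3.8).

*Step 3. An inequality for $U_n$.* Put $E_n=\|s_n\|^2+\|v_n\|^2$. Then
$$\|d_{n+1}\|^2\le2E_n,\qquad \|x_n-T_nx_n\|^2\le(2\|s_n\|+\|v_n\|)^2\le5E_n. \tag{3.10}$$
The second line of (3.3) implies
$$\|z\|^2-\varphi_n\le\frac\tau{1-\tau}\big(\|w\|^2-\|z\|^2\big)-\frac{\|s\|^2}\tau .$$
By (3.8) and the third line of (3.3), there are constants $c_1,c_2>0$ such that
$$F_n:=c_2\varepsilon_n-\Delta_{n+1}\ge c_1E_n.$$
Consequently $|U_{n+1}|+E_n\lesssim|\Delta_{n+1}|+E_n\lesssim F_n+\varepsilon_n$. On the other hand, (3.6) gives
$$U_{n+1}-U_n=V_{n+1}-V_n-\Delta_{n+1}\ge F_n-S_n-c_2\varepsilon_n .$$
Since $S_n\lesssim\varepsilon_n$, there are $c\in(0,1)$ and $c_3>0$ with
$$c(|U_{n+1}|+E_n)\le U_{n+1}-U_n+c_3\varepsilon_n. \tag{3.11}$$

*Step 4. Summation.* For $J\ge2$, put
$$Y_J=\max_{0\le n\le J}\varphi_n+\sum_{n<J}S_n,\qquad Z_J=\sum_{n<J}\eta_n(\|d_n\|^2+\|d_{n+1}\|^2).$$
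Each of $|U_1|$, $|U_J|$, $\|d_1\|^2$ and $(\sum_{n<J}\varepsilon_n^2)^{1/2}$ is $\lesssim Y_J$. So Lemma 2.5, (3.10) and (3.11) give
$$\Big(\sum_{n\le J}(U_n^2+\|d_n\|^4)+\sum_{n<J}E_n^2\Big)^{1/2}\lesssim Y_J. \tag{3.12}$$
Summing (3.6), we get
$$V_j+\sum_{n<j}S_n\le V_1+Z_J\qquad(1\le j\le J). \tag{3.13}$$
If $\max_{0\le n\le J}\varphi_n$ is attained at some $j\ge1$, then $\Delta_j\ge0$, and so $\varphi_j\le V_j\le V_1+Z_J$. In all cases, this maximum is $\lesssim\varphi_0+\varphi_1+Z_J$. Taking $j=J$ in (3.13), and using $|V_J|\lesssim\varphi_{J-1}+\varphi_J$, we conclude that $Y_J\lesssim\varphi_0+\varphi_1+Z_J$.

By the Cauchy–Schwarz inequality and (3.12), for $2\le i<J$,
$$Y_J\le c_4\Big(\varphi_0+\varphi_1+Z_i+\Big(\sum_{n\ge i}\eta_n^2\Big)^{1/2}Y_J\Big),$$
where $c_4$ does not depend on $i$ or $J$. Fix $i$ with $c_4(\sum_{n\ge i}\eta_n^2)^{1/2}\le1/2$. It follows that $\sup_JY_J<\infty$.

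By (3.12), the sequences $\{U_n\}$, $\{E_n\}$ and $\{\|d_n\|^2\}$ belong to $\ell^2$. With (3.10), this proves (3.1). Also $\sum S_n<\infty$ and $\sup Z_J<\infty$, so $V_n$ converges by (3.6). Hence $\|x_n-p\|^2=V_n-U_n$ converges, for each $p\in\Omega$. The NST\*-condition and Lemma 2.2 now give (a).

**(b) implies (c).**

*Step 5. A uniform bound.* There is $\Gamma$ such that
$$\|x_J\|^2\le\Gamma\|x_1\|^2 \tag{3.14}$$
for all $J$, all $x_0=x_1$, and all nonexpansive families with $T_n0=0$. The NST\*-condition is not assumed here.

Suppose not. After rescaling, for each $j\ge1$ there are such a family $\{T_n^j\}$ and an index $J_j$ whose orbit satisfies $\|x_1^j\|=2^{-j}$ and $\|x^j_{J_j}\|\ge2^j$. Redefine $T_n^j=0$ for $n\ge J_j$. This does not change $x^j_{J_j}$.

On the Hilbert sum $\bigoplus_j\mathcal H$, which is isometric to $\mathcal H$, put $T_n=\bigoplus_jT_n^j$. These mappings are nonexpansive, and $\Omega=\{0\}$. If $\{y_n\}$ is bounded and $y_n-T_ny_n\to0$, then each component of $y_n$ tends to 0, so $y_n\rightharpoonup0$. Thus $\{T_n\}$ is admissible. Its orbit from $x_0=x_1=(x_1^j)_j$ is unbounded, which contradicts (b).

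*Step 6. Test orbits.* Identify a line in $\mathcal H$ with $\mathbb R$. Fix $n$, and take $x_0=x_1=1$, $T_n=0$, and $T_i=I$ for $i\ne n$. Then $G_i^1=G_i^2=G_i^3=0$ for $i\neq n$, while
$$G_n^1=1,\qquad G_n^2=(1-\tau_n\gamma_n)^2\ge\rho^4,\qquad G_n^3=(\tau_n\gamma_n)^2\ge\rho^4. \tag{3.15}$$
Moreover, $x_n=1$, $|d_{n+1}|\ge\delta_n\lambda_n\ge\rho^2$, and $d_{i+1}=m_id_i$ for $i>n$. By (3.14), $t_{n+1}\le(1+\sqrt\Gamma)/\rho^2$. Hence $\sup t_n<\infty$.

*Step 7. Multipliers.* Fix $J\ge2$. Regard $x_0=x_1$ and $u_n,v_n$ $(n<J)$ as free vectors, and define the iterates by (3.2). The resulting points
$$\big(\|x_J\|^2-\Gamma\|x_1\|^2,\ (G_n^1,G_n^2,G_n^3)_{n<J}\big)\in\mathbb R^{3J-2}$$
form a convex cone. Indeed, orthogonal sums of data add these points, and $\mathcal H\oplus\mathcal H$ is isometric to $\mathcal H$.

If $G_n^1,G_n^2,G_n^3>0$, then the assignment $0\mapsto0$, $w_n\mapsto w_n-u_n$, $z_n\mapsto z_n-v_n$ extends to a nonexpansive $T_n$ by Lemma 2.3. By (3.14), the cone is therefore disjoint from the open positive orthant. Hence some nonzero linear functional with nonnegative coefficients is nonpositive on the cone. If its first coefficient were zero, the test orbits would force all the others to vanish. So there are $\alpha_n^i\ge0$, depending on $J$, such that
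$$x_J^2+\sum_{n<J}\sum_{i=1}^3\alpha_n^iG_n^i\le\Gamma x_1^2 \tag{3.16}$$
for all real $x_1,u_n,v_n$. By (3.15), $\alpha_n^i\le\Gamma/\rho^4$.

*Step 8. A quadratic energy.* For $2\le n\le J$ and $x,d\in\mathbb R$, define
$$W_n(x,d)=\sup\Big\{x_J^2+\sum_{j=n}^{J-1}\sum_{i=1}^3\alpha_j^iG_j^i\Big\}.$$
The supremum is over all real $u_j,v_j$ with $n\le j<J$, starting from $(x_n,d_n)=(x,d)$. Choosing all of them zero shows that $W_n\ge0$ and $W_n(1,0)\ge1$.

The state $(x,d)$ is reached at time $n$ from $x_0=x_1=x-d$ by taking $v_{n-1}=-d/(\delta_{n-1}\lambda_{n-1})$ and all other $u_j,v_j$ with $j<n$ equal to zero. For this choice, $G_j^i=0$ for $j<n-1$ and $|G^i_{n-1}|\lesssim x^2+d^2$. So (3.16) gives $W_n(x,d)\lesssim x^2+d^2$.

A finite partial supremum of a quadratic form is a quadratic form. Hence
$$W_n(x,d)=a_nx^2+2b_nxd+c_nd^2,$$
where $a_n\ge1$ and the coefficients are bounded uniformly in $n$ and $J$. By the definition of $W_n$, for $2\le n<J$,
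$$\Lambda_n(x,d,u,v):=W_n(x,d)-W_{n+1}(x+d',d')-\sum_{i=1}^3\alpha_n^iG_n^i\ge0 \tag{3.17}$$
on $\mathbb R^4$, where $d'=m_nd-\delta_n\tau_n\gamma_nu-\delta_n\lambda_nv$. Let $J\to\infty$ along a diagonal subsequence. We obtain bounded sequences $a_n\ge1$, $b_n$, $c_n$ and $\alpha_n^i\ge0$ that satisfy (3.17) for all $n\ge2$.

*Step 9. Identification of the energy.* Write $\simeq$ for equality up to an $\ell^2$ sequence, coefficient by coefficient in the case of quadratic forms.

The coefficient of $x^2$ in $\Lambda_n$ is $a_n-a_{n+1}$. It is nonnegative, and therefore summable. Since $\Lambda_n$ is positive semidefinite with bounded coefficients, the coefficients of $xd$, $xu$ and $xv$ are $O(\sqrt{a_n-a_{n+1}})$. We have $G^1=2u(x+\theta d)-u^2$ and $G^2=2v(x+s)-v^2$, while $G^3$ does not contain $x$. Hence
$$\begin{gathered}b_n\simeq m_n(a_{n+1}+b_{n+1}),\\ \alpha_n^1\simeq\delta_n\tau_n\gamma_n(a_{n+1}+b_{n+1}),\qquad \alpha_n^2\simeq\delta_n\lambda_n(a_{n+1}+b_{n+1}).\end{gathered}$$
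The bounded sequence $y_n=b_n-a_n(t_n-1)$ satisfies
$$y_n-m_ny_{n+1}=b_n-m_n(a_{n+1}+b_{n+1})-m_nt_{n+1}(a_n-a_{n+1})\simeq0.$$
By Lemma 2.4, $y_n\simeq0$. Consequently,
$$\frac{b_n}{a_n}\simeq t_n-1,\qquad \frac{\alpha_n^1}{a_n}\simeq\mu_n\tau_n\gamma_n,\qquad \frac{\alpha_n^2}{a_n}\simeq\mu_n\lambda_n.$$
For $n\ge2$, define the bounded sequences
$$K_n=\frac{c_n}{a_n}+t_n-1,\qquad \sigma_n=\frac{\alpha_n^3}{a_n\mu_n},$$
and put $K_1=\sigma_1=0$. As a form in $(x_n,d_n)=(x,d)$, we have $V_n=x^2+2(t_n-1)xd+(c_n/a_n)d^2$. Thus $W_n/a_n\simeq V_n$ and $W_{n+1}/a_n\simeq V_{n+1}$. By (3.5),
$$\Lambda_n/a_n\simeq M_n[d,d']+\mu_nR_n^2/D_n .$$
Given real $d,d'$, take $x=0$ and choose $s$ so that $R_n=0$. By Lemma 2.6, the corresponding $u,v$ satisfy $u^2+v^2\lesssim d^2+d'^2$. Since $\Lambda_n\ge0$, there is $\{\eta_n\}\in\ell^2$ with $M_n[d,d']\ge-\eta_n(d^2+d'^2)$ for all $d,d'$. This is (c). □

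For parameters of bounded variation, the auxiliary sequences can be eliminated. Define
$$\Psi(\pi)=\sup_{\sigma\ge0}\big(A+C-2|B|\big).$$
Since $A+C-2|B|=\min_\pm(A\pm2B+C)$, Lemma 2.6 gives
$$\Psi(\pi)\le Q\quad\text{for all real }d,u,v\text{ with }|d|=|d'|=1\text{ and }G\ge0. \tag{3.18}$$

**Theorem 3.2.** *Let $\{\pi_n\}$ satisfy (1.4) and $\sum|\pi_{n+1}-\pi_n|<\infty$. Then condition (c) holds if and only if*
$$\lim_{n\to\infty}\delta_n\tau_n\theta_n<1\qquad\text{and}\qquad\sum_{n=1}^\infty[\Psi(\pi_n)]_-^2<\infty .$$
*For constant parameters, this means $\delta\tau\theta<1$ and $\Psi(\pi)\ge0$.*

*Proof.* The sequence $m_n$ converges, and $\sup t_n<\infty$ exactly when its limit is less than 1. Assume this from now on. Let $X$ be the compact box given by (1.4) and $\theta\le\sup\theta_n$.

In Lemma 2.6, take $d=1$, $d'=-1$, and the value of $s$ for which (2.3) vanishes. Then
$$\theta-s=\frac{(N-\kappa)\theta+1/(\delta\lambda)}N\ge\frac1N,$$
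so $A+C-2|B|\le Q-\sigma/N^2$. Here $Q$ and $N$ are bounded on $X$, and $A,B,C$ are bounded on $X$ at $\sigma=0$. Hence the supremum defining $\Psi$ is attained in a fixed interval $[0,\sigma_*]$. In particular, $\Psi$ is Lipschitz on $X$.

Suppose that (c) holds, and put $\eta_n=[\operatorname{eig}_{\min}M_n]_-$. Testing $M_n$ at $(1,\pm1)$ gives
$$\mu_n\Psi(\pi_n)+K_n-K_{n+1}\ge-2\eta_n.$$
Multiplying by $\psi_n=[\Psi(\pi_n)]_-$, we get
$$\rho\psi_n^2\le\psi_n(K_n-K_{n+1})+2\eta_n\psi_n.$$
The partial sums of $\psi_n(K_n-K_{n+1})$ are bounded, by Abel summation, because $\{\psi_n\}$ has bounded variation. Since $2\eta_n\psi_n\le\frac\rho2\psi_n^2+\frac2\rho\eta_n^2$, it follows that $\sum\psi_n^2<\infty$.

Conversely, suppose that $\sum\psi_n^2<\infty$. Put
$$\chi(\pi,\sigma,K)=\operatorname{eig}_{\min}\begin{pmatrix}A+K&B\\B&C-K\end{pmatrix}.$$
By (2.2), $\chi$ is the minimum of $Q-\sigma G+K(d^2-d'^2)$ over real $s$ and $d^2+d'^2=1$. Hence it is concave in $(\sigma,K)$. Its maximum over $K$ is $(A+C)/2-|B|$, attained at $K=(C-A)/2$.

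Let $\mathcal I$ be a compact interval containing all values of $(C-A)/2$ on $X\times[0,\sigma_*]$. The continuous functions
$$\chi_n(K)=\tfrac12\Psi(\pi_n)-\max_{0\le\sigma\le\sigma_*}\chi(\pi_n,\sigma,K)$$
are convex and have minimum 0 on $\mathcal I$. They satisfy $|\chi_n-\chi_{n-1}|\lesssim|\pi_n-\pi_{n-1}|$ uniformly on $\mathcal I$.

Choose $\hat K_1\in\mathcal I$, and let $\hat K_n$ minimize $\chi_n(K)+(K-\hat K_{n-1})^2$ on $\mathcal I$. Then
$$\chi_n(\hat K_n)+(\hat K_n-\hat K_{n-1})^2\le\chi_{n-1}(\hat K_{n-1})+O(|\pi_n-\pi_{n-1}|),$$
so $\{\hat K_n-\hat K_{n-1}\}\in\ell^2$. The optimality condition is
$$\chi_n(\hat K_n)\le\chi_n(K)+2(\hat K_n-\hat K_{n-1})(K-\hat K_n)\qquad(K\in\mathcal I).$$
Applied at a zero of $\chi_n$, it shows that $\{\chi_n(\hat K_n)\}\in\ell^2$. Let $\sigma_n$ attain the maximum in $\chi_n(\hat K_n)$. Then the negative part of $\chi(\pi_n,\sigma_n,\hat K_n)$ is in $\ell^2$.

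Put $K_n=\mu_n\hat K_n$. We have
$$t_n-t_{n+1}=m_n(t_{n+1}-t_{n+2})+(m_n-m_{n+1})t_{n+2}.$$
By Lemma 2.4, $\{t_n\}$ has increments in $\ell^2$, and therefore so does $\{K_n\}$. Finally,
$$\operatorname{eig}_{\min}M_n\ge\mu_n\chi(\pi_n,\sigma_n,\hat K_n)-|K_n-K_{n+1}|,$$
which proves (c). □

The next consequence allows arbitrary oscillation of all five parameters.

**Corollary 3.1.** *Let $\{\pi_n\}$ satisfy (1.4), with $\theta_n\le\theta$, $\tau_n\le\tau\le1$ and $\delta_n\le\delta\le1$. If*
$$\delta^2\tau\theta(1+\theta)\le1-\delta, \tag{3.19}$$
*then (c) holds. In particular, (c) holds whenever (1.4) holds with $\theta_n\le1$ and $\delta_n\le1/2$. In this last statement, $1/2$ cannot be replaced by a larger number.*

*Proof.* Put $m=\delta\tau\theta$. If $m\ge1$, the left side of (3.19) is at least $\delta\theta\ge1$, which is impossible. So $m<1$ and $t_n\le1/(1-m)$, that is, $t_n-1\le mt_n$.

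Take $\sigma_n=0$ and $K_n=(t_n-1)(1+\theta_n)=\mu_n\tau_n\theta_n(1+\theta_n)$. Use (2.2) with $R=0$, and keep only the first and last terms of $Q$. This gives
$$M_n[d,d']\ge\Big(t_{n+1}\frac{1-\delta_n}{\delta_n}-K_{n+1}\Big)d'^2\ge t_{n+1}\Big(\frac{1-\delta}\delta-m(1+\theta)\Big)d'^2\ge0 .$$
Thus (c) holds.

For optimality, take constant parameters and
$$d=1,\qquad u=v=\frac{\tau\theta-1/\delta}{\tau\gamma+\lambda}. \tag{3.20}$$
Then $d'=1$ and $G=0$. If $\theta=1$ and $\tau,\gamma,\lambda\uparrow1$, then $Q\to(1-\delta)/\delta^2-2$, which is negative for $\delta>1/2$. By (3.18) and Theorem 3.2, condition (c) fails when $\tau,\gamma,\lambda$ are close to 1. □

Corollary 3.1 contains [13, Theorem 3.1]. It removes all three monotonicity assumptions and the bound $\tau_n<1/2$.

We close the section by returning to problem (1.1).

**Theorem 3.3.** *Let $f,g$ be as in (1.1), with $\arg\min(f+g)\ne\emptyset$. Let $0<r\le r_n<2/L$, and put*
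$$T_n=\operatorname{prox}_{r_ng}(I-r_n\nabla f),\qquad \omega_n=\frac2{4-r_nL}.$$
*Suppose that the parameters $(\theta_n,\tau_n,\omega_n\gamma_n,\delta_n,\omega_n\lambda_n)$ satisfy (1.4) and (c). Then (1.3) converges weakly to a minimizer of $f+g$. This applies, in particular, when $\{\pi_n\}$ satisfies the hypotheses of Corollary 3.1.*

*Proof.* The mapping $T_n$ is $\omega_n$-averaged [5]. That is, $T_n=(1-\omega_n)I+\omega_n\tilde T_n$ with $\tilde T_n$ nonexpansive. Also $Fix(\tilde T_n)=\arg\min(f+g)$. So (1.3) for $\{T_n\}$ is (1.3) for $\{\tilde T_n\}$ with the stated parameters.

If $y_n-\tilde T_ny_n\to0$, then $y_n-T_ny_n\to0$, and the vectors
$$\frac{y_n-T_ny_n}{r_n}-\nabla f(y_n)+\nabla f(T_ny_n)\in\partial(f+g)(T_ny_n)$$
tend to 0. The graph of $\partial(f+g)$ is sequentially weak–strong closed [3], so every weak cluster point of $\{y_n\}$ is a minimizer. Thus $\{\tilde T_n\}$ is admissible, and Theorem 3.1 applies. The last assertion holds because $1/2<\omega_n<1$ and (3.19) does not involve $\gamma_n$ or $\lambda_n$. □

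## 4. Numerical examples

The examples below evaluate the criterion by direct calculation; no image experiments are reported. Statement (a) refers to an infinite-dimensional space.

**Example 4.1.** Let $\tau=\gamma=\delta=\lambda=1/2$. At $\sigma=0$ we have $A=-\theta^2/4-\theta/2$, $B=-\theta/2$ and $C=5$. Hence
$$\Psi\ge5-\tfrac32\theta-\tfrac14\theta^2.$$
For $d=d'=1$ and $s=(\theta+2)/4$, the value of $Q$ equals the right side, and $G=(\theta^2-4)/2$. By (3.18), equality holds for $\theta\ge2$. So, for constant inertia, (a) holds exactly when
$$\theta\le\theta_*=\sqrt{29}-3\approx2.385 .$$
Now take $\theta_n=\theta_*+n^{-q}$ with $q>0$. Then $\Psi(\pi_n)=-\frac{\sqrt{29}}2n^{-q}-\frac14n^{-2q}$. By Theorem 3.2, (a) holds exactly when $q>1/2$, although every $\theta_n$ exceeds the constant threshold.

**Example 4.2.** Let $\tau=\gamma=\lambda=1/2$ and $\delta=1$. At $\sigma=1/2$,
$$A+C-2|B|=\tfrac3{16}(2-3\theta)(2+\theta).$$
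For $d=d'=1$ and $s=1/2$, we get $G=0$ and $Q=1-3\theta/2$. So, for constant inertia, (a) holds exactly when $\theta\le2/3$. The choice $\sigma=0$ only reaches $\theta\le\sqrt7-2\approx0.646$. Thus the inequality $\|T_nw_n-T_nz_n\|\le\|w_n-z_n\|$, which $\sigma$ multiplies, is needed to find the threshold.

**Example 4.3.** The experiments in [13] use
$$\theta=0.99,\qquad\tau=\gamma=\delta=\lambda=0.91, \tag{4.1}$$
which lie outside the hypotheses of that paper. The data (3.20) give $Q<-1.5$, so $\Psi<0$. Hence some admissible family has an unbounded orbit, and no theorem for general admissible families can cover (4.1).

For problem (1.1), function values supply what is missing.

**Proposition 4.1.** *Let $f,g$ be as in (1.1), with $\arg\min(f+g)\neq\emptyset$. Let $T_n=T=\operatorname{prox}_{rg}(I-r\nabla f)$ with $0<r\le1/L$. Then (1.3) with the parameters (4.1) converges weakly to a minimizer of $f+g$.*

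*Proof.* Put $\Phi=f+g$. For $a\in\mathcal H$ and $b\in\operatorname{dom}g$,
$$2r\big(\Phi(Ta)-\Phi(b)\big)\le2\langle a-Ta,a-b\rangle-\|a-Ta\|^2.$$
This is [4, Lemma 2.3], whose proof is valid in Hilbert space.

For $n\ge2$, put $\Phi_n=\Phi(Tz_{n-1})$ and $y_n=d_n/\delta$. By (3.2),
$$\theta d_n=0.9009\,y_n,\qquad s_n=0.819819\,y_n-0.8281\,u_n,\qquad y_{n+1}=s_n-0.91\,v_n,$$
$$o_n:=x_n-Tz_{n-1}=0.09(v_{n-1}-y_n).$$
Add the inequalities for $(a,b)=(w_n,Tz_{n-1})$, $(z_n,Tz_{n-1})$ and $(z_n,Tw_n)$. This gives
$$\begin{aligned}4r(\Phi_{n+1}-\Phi_n)\le{}&2\langle u_n,\theta d_n+o_n\rangle+2\langle v_n,2s_n-\theta d_n+u_n+o_n\rangle\\&-\|u_n\|^2-2\|v_n\|^2 .\end{aligned}$$
Expanding, and rounding the coefficients upward, we obtain
$$\begin{aligned}&4r(\Phi_{n+1}-\Phi_n)+\|y_{n+1}\|^2-\|y_n\|^2\\ &\quad\le-0.32\|y_n\|^2-0.31\|u_n\|^2-1.17\|v_n\|^2+0.28\|y_n\|\|u_n\|\\ &\qquad+0.2\|v_n\|(\|y_n\|+\|u_n\|)+0.18\|v_{n-1}\|(\|u_n\|+\|v_n\|)\\ &\quad\le-0.08\|y_n\|^2-0.04\|u_n\|^2-0.88\|v_n\|^2+0.36\|v_{n-1}\|^2 .\end{aligned}$$
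The last line uses $0.18\|v_{n-1}\|\|u_n\|\le0.27\|v_{n-1}\|^2+0.03\|u_n\|^2$, and $2ab\le a^2+b^2$ for the other products.

Since $\Phi$ is bounded below, summation gives $\sum(\|d_n\|^2+\|u_n\|^2)<\infty$. In particular, $\|x_n-Tx_n\|\le2\theta\|d_n\|+\|u_n\|\to0$.

For each minimizer $p$, (3.4) gives $\Delta_{n+1}\le m\Delta_n+m(1+\theta)\|d_n\|^2$, with $m=\delta\tau\theta<1$. Hence $\sum[\Delta_n]_+<\infty$, and $\|x_n-p\|$ converges. The demiclosedness of $I-T$ [3] and Lemma 2.2 finish the proof. □

## 5. Conclusion

Under the bounds (1.4), condition (c) describes exactly the parameter sequences for which (1.3) converges weakly for all admissible families in an infinite-dimensional Hilbert space. When it fails, some admissible family has an unbounded orbit. For parameters of bounded variation, the test consists of one limit and one explicit series. The parameters used in the experiments of [13] fail the test, but they do give convergence for problem (1.1) with a fixed step size $r\le1/L$. We have not determined the exact conditions for a single nonexpansive mapping, for forward-backward mappings, or in a fixed finite dimension.
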